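# Single agent influence in the bounded model of structural balance on random networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous model of structural balance in which friendliness levels are confined to an interval $[-R,R]$. The network is complete and has $n+1$ agents. Its initial levels are independent and uniform on $[-1,1]$; other regular symmetric laws, and an arbitrary bias of order $n^{-1/2}$, are also allowed. The bound $R$ is fixed and exceeds a constant that does not depend on $n$. For any prescribed division into two factions, including global harmony, we prove the following with probability exponentially close to one. A single agent who knows the initial state can reset its own levels once, within the permitted range, so that every agent ends in the prescribed faction. Single agent influence by one perturbation was previously known for the exactly solvable model in which levels diverge, where the optimized perturbation has an entry of order $\sqrt n$. The proof combines a Kashin-type decomposition with a topological shooting argument, and it is not constructive.

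## 1. Introduction

A central question about a large network is how much of its collective behavior one member can decide. In a social network with friendly and hostile ties, the behavior of most interest is the formation of factions. Heider [1] proposed that a triangle of relationships is under strain when the product of its signs is negative. Cartwright and Harary [2] showed that a complete network is free of such triangles exactly when it consists of at most two camps, friendly within and hostile between. Such a network is called *structurally balanced*.

Kułakowski, Gawroński and Gronek [3] turned this principle into the differential equation $\dot X=X^2$ for a matrix of friendliness levels. Since its solutions diverge, they also introduced a factor that keeps every level in a fixed range, and they studied the resulting bounded model numerically. Rigorous work has mostly concerned versions without this factor. Marvel et al. [4] solved $\dot X=X^2$ and showed that the leading eigenvector of the initial state determines the factions. Morrison and Gabbay [5] applied this to networks with latent communities, and Cisneros-Velarde et al. [6] analyzed a variant without self-loops. A recent survey is [7].

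Summers and Shames [8] introduced the question of active influence. They showed that in the unbounded model, any agent can bring about any balanced state by perturbing its own levels once. Their argument needs the exact solution, and it needs an agent of unlimited strength. On a random network, their optimized perturbation raises the agent's self-confidence to order $\sqrt n$ times a typical level. For the bounded model, Wongkaew et al. [9] considered a leader whose links are controlled over time, and studied local controllability and numerical optimal control.

This leaves open whether one agent can decide the outcome when it acts only once and obeys the same bound as everyone else. Such an agent supplies only one of the $n-1$ terms that drive a relationship between two others.

We prove that it can, on a large random network, provided that the bound is a sufficiently large constant and the agent knows the initial state. The control is exact: no agent ends on the wrong side. We know of no earlier theorem that identifies the limit of the bounded dynamics on a large complete network with centered random levels and a fixed bound.

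Two classical ideas enter the proof. The first is Kashin's decomposition [10], used as in [11] to represent any vector of small Euclidean norm by uniformly small coefficients. It lets the agent use the disorder of the network to concentrate its influence on the agents who need it most. The second is Ważewski's shooting method [12], in the form used to construct blow-up solutions in [13, 14]. It takes the place of the eigenvector formula.

Section 2 sets out the model. Section 3 states and proves the main theorem, Section 4 gives an example, and Section 5 lists open questions.

## 2. A Bounded Dynamical Model for Structural Balance

The agents are $0,1,\dots,n$. The friendliness levels satisfy $x_{ij}=x_{ji}\in[-R,R]$, and there is no self-confidence: $x_{ii}=0$. The bounded model of [3] is

$$\frac{dx_{ij}}{dt}=\Big(1-\frac{x_{ij}^2}{R^2}\Big)\sum_k x_{ik}x_{kj},\qquad i\ne j. \tag{1}$$

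Each $s\in\{-1,1\}^{n+1}$ defines a balanced equilibrium $x_{ij}=Rs_is_j$. For the unbounded model with self-confidence, the following is known.

**Theorem 1 ([8]).** *Given a symmetric matrix, an agent and a sign vector, some symmetric perturbation of that agent's row and column produces a leading eigenvector with those signs.*

In model (1), no result on influence can hold for all initial states. Suppose that $x_{ij}(0)\ge\beta>R/\sqrt{n-2}$ for all distinct $i,j\ge1$. For these pairs the sum in (1) is at least $(n-2)\beta^2-R^2>0$, whatever agent $0$ does. These levels never decrease, so the other agents cannot be divided.

We therefore take random initial states, as in [3, 4]:

$$x_{ij}(0)=a_{ij}+\beta_{ij},\qquad a_{ij}=\psi(\xi_{ij}),\qquad |\beta_{ij}|\le L/\sqrt n\qquad(i<j). \tag{2}$$

Here the $\xi_{ij}$ are independent standard Gaussians, and $\psi:\mathbb R\to[-1,1]$ is odd, Lipschitz and not identically zero. The uniform law on $[-1,1]$ has this form. The bias $\beta$ is arbitrary and may depend on the $a_{ij}$.

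## 3. Active Influence in the Bounded Model

### 3.1 Main Result: Exact Influence by One Agent

**Theorem 2.** *Given $\psi$ and $L$, there are constants $R_0$ and $K$ with the following property. For every $R\ge R_0$ there are $c>0$ and $n_0$ such that, for each $n\ge n_0$ and each $s\in\{-1,1\}^{n+1}$, the following holds with probability at least $1-\exp(-cn)$.*

*For every bias allowed in (2), agent $0$ can replace its initial levels by values, depending on the initial state, with*

$$R-3R^{1/3}\le s_0s_j\,x_{0j}(0)\le R-R^{1/3},\qquad j=1,\dots,n, \tag{3}$$

*so that the solution of (1) satisfies $x_{ij}(t)\to Rs_is_j$ for all $i\neq j$. Moreover, every $x_{ij}(t)$ has its final sign for $t\ge K/(R\sqrt n)$.*

The agents are exchangeable, so a union bound and Markov's inequality give the following.

**Corollary.** *Under the same assumptions, for large $n$ and with probability at least $1-\exp(-cn/3)$, all but a fraction $\exp(-cn/3)$ of the balanced states can be imposed by any one of the agents acting alone.*

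The proof rests on four lemmas. Lemma 1 contains all the probability. Lemma 2 computes the initial response of the network to the perturbation. Lemma 3 follows the resulting dominant mode while it grows by a factor of order $\sqrt n$. Lemma 4 treats the final saturation. A fixed point argument then selects the perturbation.

### 3.2 Scaling and Notation

The substitution $x_{ij}\mapsto s_is_jx_{ij}$ preserves (1) and the assumptions in (2). We may therefore take $s=(1,\dots,1)$. Put

$$\varepsilon=R^{-1/3},\qquad \tau=R\sqrt n\,t,\qquad M=\frac{(x_{ij})_{i,j\ge1}}{R\sqrt n},\qquad b=\frac{(x_{0j})_{j\ge 1}}{R\sqrt n}.$$

A dot denotes $d/d\tau$, and $\circ$ denotes the entrywise product. Equation (1) becomes

$$\dot M=\Gamma\circ(M^2+bb^T),\qquad \dot b_j=(1-nb_j^2)(Mb)_j, \tag{4}$$

where $\Gamma_{ij}=1-nM_{ij}^2$ for $i\ne j$ and $\Gamma_{ii}=0$. Let $e=n^{-1/2}(1,\dots,1)^T$, $P=ee^T$, $Q=I-P$ and $J=nP$.

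**Constants.** Unless stated otherwise, $C$ and all implied constants depend only on $\psi$ and $L$. We first fix a sufficiently small $\vartheta>0$. We then take $\varepsilon$ sufficiently small given $\vartheta$, and $n$ sufficiently large given $\varepsilon$.

**Norms.** For a matrix or column vector $B$ with rows $B_i$, let $|B|$ be the Frobenius norm, let $\|B\|$ be the operator norm, and let

$$[B]=\sqrt n\,\max_i|B_i|.$$

Then $\|B\|\le|B|\le[B]\le\sqrt n\|B\|$ and $[BB']\le[B]\,\|B'\|$. By Cauchy–Schwarz,

$$|((\Theta\circ B)u)_i|\le [u]\,\frac{[\Theta]}{n}\,|B_i|. \tag{5}$$

We write $B=O(q)$ if $|B|\le Cq$. We write $B=\mathcal O(p,q)$ if $B=B'+B''$ with $[B']\le Cp$ and $|B''|\le Cq$. Such bounds can be added and integrated. They also pass to any matrix or vector whose rows are no longer than the corresponding rows of $B$.

Let $\operatorname{cl}_p$ truncate each coordinate of a vector to $[-p/\sqrt n,p/\sqrt n]$. This is the Euclidean projection onto $\{u:[u]\le p\}$.

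**The agent's levels.** Put $\delta=e-b$. If $u(\tau)$ has nonnegative entries, then (4) gives

$$0\le\delta_j(\tau)\le\delta_j(\tau_0)+\int_{\tau_0}^{\tau}|(Mb-u)_j|. \tag{6}$$

**The free network.** Define $\phi(Z)_{ij}=n^{-1/2}\tanh(\sqrt nZ_{ij})$ for $i\neq j$, and $\phi(Z)_{ii}=0$. Then $M=\phi(Z)$, where $\dot Z=M^2+bb^T$ and $Z_{ii}(0)=0$.

Let $G=n^{-1/2}(a_{ij})_{i,j\ge1}$, symmetric with zero diagonal. We compare $M$ with the network that has neither agent $0$ nor a bias:

$$N=\phi(Z^0),\qquad \dot Z^0=N^2,\qquad N(0)=\varepsilon^3G,\qquad Z^0_{ii}(0)=0.$$

Thus $\dot N=\Gamma^0\circ N^2$, where $\Gamma^0$ is formed from $N$ as $\Gamma$ is from $M$. The difference $\zeta=Z-Z^0$ satisfies

$$\dot\zeta=M^2-N^2+bb^T,\qquad |\Gamma_{ij}-\Gamma^0_{ij}|\le2\sqrt n\,|M_{ij}-N_{ij}|\le 2\sqrt n\,|\zeta_{ij}|. \tag{7}$$

If $\zeta=hww^T+\rho$ with $[w]\le2$, then $|\tanh'|\le 1$ and $|\tanh''|\le1$ give

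$$M=N+h\,\Gamma^0\circ ww^T+\tilde\rho+T,\qquad |\tilde\rho_{ij}|\le|\rho_{ij}|,\qquad [T]\le Ch^2/\sqrt n. \tag{8}$$

### 3.3 The Network Without the Agent

We use Gaussian concentration [15]: a $k$-Lipschitz function of independent standard Gaussians deviates from its mean by more than $z$ with probability at most $2\exp(-z^2/2k^2)$.

**Lemma 1.** *There is $c_1>0$, depending only on $\psi$, such that the following hold with probability at least $1-\exp(-cn)$, where $c=c(\psi,\varepsilon)>0$.*

*(a) For all $\tau\in[0,2]$ and all vectors $u$,*

$$\|N\|\le C\varepsilon^3,\qquad \|\Gamma^0-gJ\|\le C\varepsilon^3\sqrt n,\qquad |\dot Nu|\le C\varepsilon^6[u],$$

*where $g=g(\tau)=1+O(\varepsilon^6)$ is a scalar.*

*(b) $Ge=\mathcal O(\varepsilon^{-1/2},\varepsilon^3)$.*

*(c) On the ball $\mathcal B=\{y\in e^\perp:|y|\le c_1\}$ there is a continuous map $y\mapsto d\in e^\perp$ with $[d]\le1$ and $QGd-y=\mathcal O(\varepsilon^{-1/2},\varepsilon^3)$.*

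*Proof.* (a) Fix $0<\kappa\le1$ and put $\chi(z)=\min(z^2,\kappa^2)$. Consider first the modified flow $\dot Z^0=\chi(N)$, with $\chi$ applied to eigenvalues. For symmetric $B,B'$, expansion in their eigenbases gives

$$|\chi(B)-\chi(B')|^2=\sum_{i,j}(\chi(\lambda_i)-\chi(\lambda_j'))^2\langle u_i,u_j'\rangle^2\le4\kappa^2|B-B'|^2.$$

By Gronwall's inequality, $N(\tau)$ is a $C\varepsilon^3n^{-1/2}$-Lipschitz function of $(\xi_{ij})$ for $\tau\le2$, with $C$ independent of $\kappa$.

For unit vectors $p,q$ and for $[u]\le1$, consider

$$p^TNq,\qquad n^{-1/2}p^T\Gamma^0q,\qquad \kappa^{-1}p^T(\Gamma^0\circ\chi(N))u.$$

Each is a $4$-Lipschitz function of $N$. For the third, use (5) and $[\chi(N)]\le\kappa^2\sqrt n$.

The modified flow and its initial law are invariant under conjugation by signed permutation matrices. Hence the first and third quantities have mean zero, and $\mathbb E\Gamma^0=g(J-I)$ for a scalar $g$. Each quantity is within $C\varepsilon^3$ of its mean, except with probability $2\exp(-10n)$.

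Take a union bound over $p,q$ in a $\frac14$-net of size at most $9^n$, over the $2^n$ vertices of $\{[u]\le1\}$, and over times that are multiples of $1/n$. Between these times the quantities change by at most $4n^{-1/2}$, because $|\dot Z^0|\le\sqrt n$. We obtain

$$\|N\|\le C_1\varepsilon^3,\qquad \|\Gamma^0-gJ\|\le C_1\varepsilon^3\sqrt n,\qquad |(\Gamma^0\circ\chi(N))u|\le C_1\kappa\varepsilon^3[u],$$

with $C_1$ independent of $\kappa$. Choose $\kappa=C_1\varepsilon^3$. Then $\chi(N)=N^2$, so the modified flow is the true one. The average entry of $\Gamma^0$ is $1-1/n-|N|^2/n$, which gives $g=1+O(\varepsilon^6)$.

(b) Hoeffding's inequality gives $\mathbb P(\sqrt n|(Ge)_i|>z)\le2\exp(-z^2/2)$. The expected distance from $Ge$ to $\{[u]\le\varepsilon^{-1/2}\}$ is therefore at most $\varepsilon^3/2$. This distance is $Cn^{-1/2}$-Lipschitz in $(\xi_{ij})$, so concentration gives (b).

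(c) We first prove the Kashin-type inequality

$$\|Gq\|_1+\|q\|_1\ge2c_1\sqrt n\,|q|\qquad\text{for all }q. \tag{9}$$

Let $q$ be a unit vector supported on at most $n/2$ coordinates. For $j$ outside its support, the variables $\sqrt n(Gq)_j$ are independent. They have variance $\mathbb Ea_{12}^2>0$ and fourth moment at most $3$. The Paley–Zygmund and Hoeffding inequalities give $\|Gq\|_1\ge c_2\sqrt n$, except with probability $\exp(-c_2n)$, for some $c_2=c_2(\psi)>0$.

For a small constant $\nu>0$, the unit vectors with at most $\nu n$ nonzero entries have a net of mesh $c_2/(2C_1)$ and size at most $\exp(c_2n/2)$. Since $\|G\|\le C_1$ by (a), all such vectors satisfy $\|Gq\|_1\ge\frac12c_2\sqrt n$, outside an event of exponentially small probability.

Now let $|q|=1$ and $\|q\|_1\le2c_1\sqrt n$. At most $\nu n$ entries exceed $2c_1/(\nu\sqrt n)$ in absolute value. The remaining entries form a vector of length at most $2c_1/\sqrt\nu$. For small $c_1$ this gives $\|Gq\|_1\ge\frac14c_2\sqrt n$, and (9) follows.

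The convex set $\{Gd_0+u:[d_0]\le\frac12,\ [u]\le\frac12\}$ has support function $(\|Gq\|_1+\|q\|_1)/(2\sqrt n)$. By (9), it contains $\mathcal B$. So each $y\in\mathcal B$ admits a $d_0$ with $[d_0]\le\frac12$ and $[Gd_0-y]<1$.

These conditions are convex in $d_0$ and open in $y$. A partition of unity therefore makes $d_0$ continuous in $y$. Set $d=Qd_0$. Then

$$QGd-y=Q(Gd_0-y)-\langle d_0,e\rangle QGe,$$

and (b) completes the proof. ∎

From now on we work on the event of Lemma 1, and the argument is deterministic. Write $A=M(0)$. Since $[A-\varepsilon^3G]\le L\varepsilon^3$,

$$\|A\|+|\zeta(0)|\le C\varepsilon^3,\qquad Ae=\mathcal O(\varepsilon^{5/2},\varepsilon^6),\qquad QAd-\varepsilon^3y=\mathcal O(\varepsilon^{5/2},\varepsilon^6). \tag{10}$$

### 3.4 The Initial Response

For $y\in\mathcal B$, let the agent choose

$$b(0)=e-\varepsilon^2\big(2e+d(y)\big).$$

These levels satisfy (3). We will see that $M$ is at first close to $\tan\tau\,P$. We follow it until $\tau_1=\arctan\vartheta^{-4}$. The next lemma produces a nearly constant approximate eigenvector whose residual is steered by $y$.

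**Lemma 2.** *There are $h_1\in\mathbb R$ and $w_1\in e+e^\perp$, continuous in $y\in\mathcal B$, such that at time $\tau_1$*

$$|h_1-\vartheta^{-4}|\le1,\qquad [w_1-e]\le2\varepsilon^2,\qquad \delta=\mathcal O(\varepsilon^2,\varepsilon^5),\qquad |\zeta-h_1w_1w_1^T|\le C_0\varepsilon^3.$$

*The constants here do not depend on $\vartheta$. If $|y|=c_1$, then $r_1=(I-w_1e^T)Mw_1$ satisfies $\langle r_1,y\rangle\le-\frac12c_1^2\varepsilon^5$.*

*Proof.* Within this proof, $0\le\tau\le\tau_1$, and constants may also depend on $\vartheta$.

*Step 1: a first approximation.* Put $D=M-N$ and $\Delta=\zeta-\tan\tau\,P$. We have $|(J-\Gamma^0)\circ P|\le n^{-1/2}+\|N\|$. Hence (8) gives $|D-\tan\tau\,P|\le|\Delta|+C\varepsilon^3$. Also

$$\dot\Delta=ND+DN+(D^2-\tan^2\tau\,P)+(bb^T-P).$$

While $|\Delta|\le1$, both $|\dot\Delta|$ and $|Mb-\tan\tau\,e|$ are at most $C(|\Delta|+|\delta|+\varepsilon^3)$. By (6) and Gronwall's inequality,

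$$|\delta|+|D-\tan\tau\,P|+\|M-\tan\tau\,P\|+|\dot\zeta-\sec^2\tau\,P|\le C\varepsilon^2. \tag{11}$$

*Step 2: the effect of saturation.* We have $[\dot M]\le[M^2]+1$ and

$$M^2=(M-A)M+A(M-\tan\tau\,P)+\tan\tau\,(Ae)e^T.$$

Gronwall's inequality, with (10) and (11), gives $[M-A]\le C\varepsilon^5\sqrt n$.

Since $nM_{ij}^2\le4\varepsilon^6+2\sqrt n|M_{ij}-A_{ij}|$, it follows that $[J-\Gamma]\le C\varepsilon^5n$. The symmetric nonnegative matrix $(J-\Gamma)\circ P$ has row sums $1/n+|M_i|^2\le C\varepsilon^6$, so its operator norm is at most $C\varepsilon^6$. Now

$$\dot M-(M^2+bb^T)=-(J-\Gamma)\circ\dot\zeta+(\Gamma-\Gamma^0)\circ N^2+\dot N-N^2.$$

In the first term, write $\dot\zeta=\sec^2\tau\,P+O(\varepsilon^2)$ and apply (5) to the remainder. In the second, apply (5) with $\Theta=N^2$, together with (7). Lemma 1(a) bounds the last two. The result is

$$|\dot Mu-(M^2+bb^T)u|\le C\varepsilon^6[u]\qquad\text{for all }u. \tag{12}$$

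Introduce the norm

$$\|u\|_*=\min\{\varepsilon^{-2}[u']+\varepsilon^{-5}|u''|:u=u'+u''\}.$$

It is monotone in the absolute values of the coordinates. It also satisfies $\|Qu\|_*\le2\|u\|_*$ and $\varepsilon^{-2}|u|\le\|u\|_*\le\varepsilon^{-5}|u|$.

Let $u\perp e$. Since $\|QM\|+|Qb|\le C\varepsilon^2$, integrating (12) gives $|Q(M-A)u|\le C\varepsilon^4[u]$. We also have $\|Q(M-A)\|\le C\varepsilon^2$. Therefore

$$\|Q(M-A)u\|_*\le C\varepsilon\|u\|_*,\qquad \|QAu\|_*\le C\|u\|_*\qquad(u\perp e). \tag{13}$$

*Step 3: the row sums.* Write $Me=\theta e+v$ with $v\perp e$. Then $\theta=\tan\tau+O(\varepsilon^2)$, and $\|v(0)\|_*\le C\varepsilon^{1/2}$ by (10). From (12),

$$\dot v=\theta v+QMv-\langle b,e\rangle Q\delta+O(\varepsilon^6). \tag{14}$$

Moreover $QMb=\langle b,e\rangle v-QMQ\delta$, so

$$\|Mb-\tan\tau\,e\|_*\le C(1+\|v\|_*+\|\delta\|_*).$$

Gronwall's inequality, applied to (6) and (14), gives $\|v\|_*+\|\delta\|_*\le C$. In particular, $\iota=\int_0^\tau(Mb-\tan\tau'\,e)\,d\tau'$ satisfies $\|\iota\|_*\le C$.

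To refine the bound on $\delta$, put $\eta_j=\sqrt n\,\delta_j(0)\in[\varepsilon^2,3\varepsilon^2]$. Integrating the equation for $b_j$ gives $\sqrt n\,\delta_j=Y_j(\sqrt n\,\iota_j)$, where

$$Y_j(z)=\frac{2\eta_j\cos^2\tau}{\eta_j\cos^2\tau+(2-\eta_j)\exp(2z)}.$$

Here $0<Y_j<2$ and $|Y_j'(z)|\le C\varepsilon^2\exp(2|z|)$. Let $\omega=1/\log(1/\varepsilon)$. For $|z|\le C\varepsilon^2$ and any $z'$,

$$|Y_j(z+z')-\eta_j\cos^2\tau|\le C\varepsilon^4+C\omega|z'|.$$

Indeed, the derivative bound gives this when $|z'|\le1/(2\omega)$, and boundedness gives it otherwise. Consequently

$$\|\delta-\cos^2\tau\,\delta(0)\|_*\le C\omega.$$

Thus $\|\delta\|_*\le4$, which is the assertion about $\delta$.

Up to an error of $*$-norm $C\omega$, equation (14) now reads

$$\dot v=\tan\tau\,v+QAv-\varepsilon^2\cos^2\tau\,d.$$

Let $f_1,f_2$ vanish at $0$ and solve $\dot f_1=f_1\tan\tau+\cos^2\tau$ and $\dot f_2=f_2\tan\tau+f_1$. Explicitly,

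$$f_1\cos\tau=\sin\tau-\tfrac13\sin^3\tau,\qquad f_2\cos\tau=\int_0^\tau f_1(\tau')\cos\tau'\,d\tau'.$$

Hence $0\le f_1\le\tan\tau$, and $f_2(\tau_1)\ge1$ for small $\vartheta$. The vector $-\varepsilon^2(f_1d+f_2QAd)$ solves the simplified equation up to $O(\varepsilon^8)$. By (13) and Gronwall's inequality,

$$\|v+\varepsilon^2f_1d+\varepsilon^2f_2QAd\|_*\le C\omega. \tag{15}$$

*Step 4: the approximate eigenvector.* At time $\tau_1$, set

$$h_1=\theta,\qquad f=f_2+f_1/h_1\ge1,\qquad \ell_0=-\varepsilon^2f_1d/h_1,$$

$$u=v-h_1\ell_0+QA\ell_0+f\varepsilon^5y\in e^\perp.$$

By (10) and (15), $\|u\|_*\le C\omega\le\sqrt\omega$. Define

$$\ell=\ell_0+h_1^{-1}Q\operatorname{cl}_{\sqrt\omega\,\varepsilon^2}u,\qquad w_1=e+\ell.$$

These depend continuously on $y$, and $[\ell]\le2\varepsilon^2$. The truncation changes $u$ by at most $\sqrt\omega\,\varepsilon^5$ in Euclidean norm. Since $e^TMw_1=h_1+\langle v,\ell\rangle=h_1+O(\varepsilon^4)$, Step 2 gives

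$$r_1=v-h_1\ell+QA\ell+O(\varepsilon^6)=-f\varepsilon^5y+O(\sqrt\omega\,\varepsilon^5).$$

This proves the assertion about $r_1$. It also shows that $h_1\ell=v+O(\varepsilon^5)$, and hence

$$h_1w_1w_1^T=h_1P+ve^T+ev^T+O(\varepsilon^4).$$

Finally, $\dot\zeta=ND+DN+D^2+bb^T$, so (11) gives $Q\dot\zeta Q=O(\varepsilon^4)$. By (12),

$$(\zeta-\zeta(0))e=h_1e+v-Ae+O(\varepsilon^6).$$

Since $\zeta$ is symmetric, these facts yield

$$|\zeta-h_1w_1w_1^T|\le|\zeta(0)|+3|Ae|+C\varepsilon^4.$$

By (10), this is at most $C_0\varepsilon^3$ for small $\varepsilon$, with $C_0\ge1$ independent of $\vartheta$. ∎

### 3.5 Growth of the Dominant Mode

Constants are again independent of $\vartheta$. For $\tau\ge\tau_1$ we describe the trajectory by an amplitude $h$ and a direction $w\in e+e^\perp$, starting from $h_1$ and $w_1$. These are auxiliary variables and do not affect the network. Put

$$\Pi=I-we^T,\qquad \lambda=e^TMw,\qquad r=\Pi Mw=Mw-\lambda w\in e^\perp,$$

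$$m=h/\sqrt n,\qquad \mu=\varepsilon^2h^{-1/2}+m^{1/2}.$$

We let $w$ absorb the errors that are small in every coordinate, and leave the others in $r$. Specifically,

$$\dot h=1+\frac{\lambda^2}{|w|^2},\qquad \lambda\dot w=Q\operatorname{cl}_{\vartheta h^2\mu}U,\qquad U=\Pi(\dot Mw+M\dot w)-\lambda r. \tag{16}$$

On the open set where $h>0$ and $\lambda>\|\Pi M\|$, the equation for $\dot w$ is a contraction in the Euclidean norm. It determines $\dot w$ as a locally Lipschitz function of $(h,w,M,b)$. Solutions of (16) therefore depend continuously on $y$.

Differentiating $r$, and using $U\perp e$, gives

$$\dot r=\lambda r+Q\big(U-\operatorname{cl}_{\vartheta h^2\mu}U\big). \tag{17}$$

We follow the solution while

$$m\le\vartheta^4,\qquad |r|\le\varepsilon^3\mu/\vartheta. \tag{18}$$

**Lemma 3.** *Suppose that (18) holds at $\tau_1$. The largest interval on which it continues to hold is $[\tau_1,\tau_2]$ with $\tau_2<2$, and the solution of (16) extends beyond $\tau_2$. On this interval:*

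*(a) $[w-e]\le\vartheta$ and $\delta=\mathcal O(\vartheta^2,\varepsilon^3)$, and every row of $M-ghww^T$ has length at most $C(\varepsilon^3+\vartheta m\mu)$.*

*(b) Whenever $|r|=\varepsilon^3\mu/\vartheta$, the ratio $|r|/\mu$ has positive derivative.*

*Proof.* Put $\rho=\zeta-hww^T$. In addition to (18), assume provisionally that

$$\tau\le2,\quad [w-e]\le\vartheta,\quad |\delta|\le\vartheta,\quad \rho=\rho'+\rho''\ \text{ with }\ [\rho']\le h\mu,\ \ |\rho''|\le2C_0\varepsilon^3. \tag{19}$$

These bounds hold strictly at $\tau_1$, and we will improve each of them. Throughout, we have

$$h\ge\tfrac12\vartheta^{-4},\qquad m\le\mu^2,\qquad \mu\le2\vartheta^2,\qquad h\mu\ge\varepsilon^2,\qquad h\mu^2\ge\varepsilon^4.$$

Call a matrix or vector *negligible* if it is $\mathcal O(\vartheta^2h^2\mu,\ \varepsilon^3h\mu)$.

*Step 1: decomposition of $M$.* Let

$$E_1=h(\Gamma^0-gJ)\circ ww^T=h\operatorname{diag}(w)(\Gamma^0-gJ)\operatorname{diag}(w).$$

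Lemma 1(a) gives $\|E_1\|\le C\varepsilon^3m$. By (8),

$$M-ghww^T=N+E_1+\tilde\rho+T,\qquad [T]\le Chm. \tag{20}$$

The right side has operator norm at most $Ch\mu$. Thus $\lambda=gh|w|^2+O(h\mu)$, and

$$\lambda=h(1+O(\vartheta)),\qquad \dot h=h^2(1+O(\vartheta)).$$

Set $E=M-\lambda ww^T/|w|^2$, so that $Ew=r$. From (19) and (20),

$$E=N+E_1+E_2+E_3,\qquad |E_2|\le C\varepsilon^3,\qquad [E_3]\le Ch\mu. \tag{21}$$

Here $E_3$ includes $T$ and the multiple $(gh-\lambda/|w|^2)ww^T$. In particular, $\|\Pi M\|=\|\Pi E\|\le Ch\mu\le\lambda/2$.

We claim that $E^2-N^2$ is negligible. The products $NE_1$, $E_1N$ and $E_1^2$ have operator norm at most $C\varepsilon^6m$. Their $[\cdot]$-norm is therefore at most $C\varepsilon^6h\le Ch^2\mu^2$. Likewise $[E_3^2]\le Ch^2\mu^2$. Each remaining product has one factor of Frobenius norm at most $Ch\mu$ and another of operator norm at most $C\varepsilon^3$. This proves the claim.

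*Step 2: the vectors $w$ and $b$.* Put $\bar\mu=\varepsilon^2+m^{1/2}$, and note that $\bar\mu\le\min(2\vartheta^2,h\mu)$. Since $d\tau\le2\,dh/h^2$,

$$\tau-\tau_1\le4\vartheta^4,\qquad \int_{\tau_1}^\tau h\mu\le4\bar\mu,\qquad \int_{\tau_1}^\tau h^2\mu\le4h\mu. \tag{22}$$

Equation (16) gives $[\dot w]\le3\vartheta h\mu$, so $[w-e]\le C\bar\mu$.

The vector $Mb-Eb$ is a positive multiple of $w$. Hence (6) applies with integrand $|(Eb)_j|$. The bound $|Eb|\le Ch\mu$ gives $|\delta|\le C\bar\mu$. This improves the first three bounds in (19), and it shows that $|b-w|\le Ch\mu$.

By (18) and (21), we now have the sharper estimate

$$Eb=r+E(b-w)=\mathcal O(h\mu,\varepsilon^3h\mu).$$

A second application of (6) gives $\delta=\mathcal O(\bar\mu,\varepsilon^3\bar\mu)$. The same bound holds for $b-w$, so

$$bb^T-ww^T=(b-w)b^T+w(b-w)^T$$

is negligible. Expanding $M^2$, we conclude that

$$M^2+bb^T=W+S+F,\qquad W=\dot h\,ww^T+N^2,\qquad S=\frac{\lambda}{|w|^2}(wr^T+rw^T), \tag{23}$$

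with $F$ negligible.

*Step 3: the remainder $\rho$.* By (7) and (23),

$$\dot\rho=S+F-h(\dot ww^T+w\dot w^T)=\mathcal O(\vartheta h^2\mu,\ \varepsilon^3h\mu/\vartheta).$$

Integrating with (22) gives $\rho-\rho(\tau_1)=\mathcal O(\vartheta h\mu,\vartheta\varepsilon^3)$. Since $|\rho(\tau_1)|\le C_0\varepsilon^3$, this improves the last bound in (19).

By continuity, (19) persists for as long as (18) does. The solution stays in a compact subset of the domain of (16), so it extends beyond $\tau_2$. Substituting the improved bound on $\rho$ into (20) gives the estimate on rows, and (a) is proved.

*Step 4: the residual $r$.* We show that $U$ is negligible. Insert (23) into $\dot Mw=(\Gamma\circ(M^2+bb^T))w$. Recall that $\Pi w=0$, that $\Pi r=r$, and that $\Pi$ is bounded on vectors in both $|\cdot|$ and $[\cdot]$. There are five terms.

- The term $(\Gamma\circ F)w$ is negligible by (5).
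- We have $(\Gamma^0\circ W)w=g\dot h|w|^2w+(\dot h/h)E_1w+\dot Nw$. The first summand is removed by $\Pi$. The others are $O(\varepsilon^3hm+\varepsilon^6)$, hence negligible.
- We have $\zeta=\mathcal O(h,\varepsilon^3)$ and $[W]\le C\sqrt n(hm+\varepsilon^6)$. By (5) and (7), $((\Gamma-\Gamma^0)\circ W)w=(hm+\varepsilon^6)\,\mathcal O(h,\varepsilon^3)$, which is negligible.
- The rows of $M$ have length at most $|N_i|+|\zeta_i|\le C(\varepsilon^3+m)$, so $[J-\Gamma]\le C\vartheta^4n$. Since $\Pi Sw=\lambda r$, inequality (5) gives $\Pi(\Gamma\circ S)w=\lambda r+O(\vartheta^4h|r|)$. The error is negligible by (18).
- By (21), $\Pi M\dot w=\Pi E\dot w=\mathcal O(h\mu|\dot w|,\varepsilon^3|\dot w|)$, which is negligible.

Thus $U$ is negligible. For small $\vartheta$, its first part lies below the truncation level $\vartheta h^2\mu$. Equation (17) becomes

$$\dot r=\lambda r+O(\varepsilon^3h\mu).$$

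When $|r|=\varepsilon^3\mu/\vartheta$, it follows that

$$\frac{d}{d\tau}\log|r|\ge(1-C\vartheta)h,\qquad \frac{d}{d\tau}\log\mu\le\frac{\dot h}{2h}\le\Big(\frac12+C\vartheta\Big)h.$$

This proves (b). ∎

### 3.6 Saturation and the Choice of the Perturbation

Write $\hat x_{ij}=x_{ij}/R$ for $0\le i,j\le n$. For $i\ne j$, equation (1) gives

$$\frac{d}{d\tau}\operatorname{artanh}\hat x_{ij}=n^{-1/2}\sum_k\hat x_{ik}\hat x_{kj}. \tag{24}$$

**Lemma 4.** *Let $0<\alpha<1$. Suppose that at some time all $|\hat x_{ij}|<1$ and*

$$\sum_{k=0}^n(2\alpha-\hat x_{ik})_+^2\le\frac{\alpha^3(n+1)}8\qquad\text{for every }i. \tag{25}$$

*From then on, the right side of (24) is at least $\alpha^2\sqrt n/2$ for all $i\ne j$. In particular, $\hat x_{ij}\to1$.*

*Proof.* By (25), each row has at most $(n+1)/8$ entries below $\alpha$. Since $(2\alpha+z)^2\ge8\alpha z$, the negative entries of each row have total absolute value at most $\alpha^2(n+1)/64$. Hence

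$$\sum_k\hat x_{ik}\hat x_{kj}\ge\Big(\frac34-\frac1{32}\Big)\alpha^2(n+1).$$

All off-diagonal levels therefore increase strictly whenever (25) holds. So (25) persists. ∎

*Proof of Theorem 2.* We claim that for some $y\in\mathcal B$, condition (18) holds from $\tau_1$ until $m=\vartheta^4$. Suppose not. By Lemma 3, every $y$ then has an exit time

$$\tau_{\rm ex}(y)=\inf\{\tau\ge\tau_1:|r|>\varepsilon^3\mu/\vartheta\},$$

at which $m<\vartheta^4$.

This time is upper semicontinuous in $y$, because it is defined by a strict inequality. By Lemma 3(b), we have $|r|<\varepsilon^3\mu/\vartheta$ throughout $[\tau_1,\tau_{\rm ex})$, so it is also lower semicontinuous. Therefore

$$y\longmapsto c_1\,\frac{r(\tau_{\rm ex}(y))}{|r(\tau_{\rm ex}(y))|}$$

maps $\mathcal B$ continuously into its boundary. By Brouwer's theorem it has a fixed point $y$. This point satisfies $|y|=c_1$ and $\langle r(\tau_{\rm ex}(y)),y\rangle>0$.

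On the other hand, Lemma 2 gives $|r_1|\ge c_1\varepsilon^5/2$ for this $y$. At time $\tau_1$, the bound on $|r|$ in (18) is at most $2\vartheta\varepsilon^5$ for large $n$. So $\tau_{\rm ex}(y)=\tau_1$ for small $\vartheta$. But Lemma 2 also gives $\langle r_1,y\rangle<0$. This contradiction proves the claim.

Let the agent use a $y$ given by the claim, and consider the time $\tau_2<2$ at which $m=\vartheta^4$. Put $\alpha=\vartheta^4/4$. By Lemma 3(a), every entry of $\sqrt n\,ghww^T$ is at least $2\alpha$, and every row of $M-ghww^T$ has length at most $C\vartheta^7$.

For $i\ge1$, the left side of (25) is therefore at most $C\vartheta^{14}n+4$. For $i=0$ it is at most $C\varepsilon^6n+1$, because $\delta=\mathcal O(\vartheta^2,\varepsilon^3)$. Since $\alpha^3=\vartheta^{12}/64$, condition (25) holds. Lemma 4 gives $x_{ij}\to R$ for all $i\ne j$.

The right side of (24) never exceeds $\sqrt n$ in absolute value, so $\operatorname{artanh}\hat x_{ij}(\tau_2)\ge-3\sqrt n$. By Lemma 4, all levels are positive once $\tau\ge K:=3+6/\alpha^2$. ∎

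## 4. Illustrative Example

Summers and Shames asked how one country could bring about global harmony in a divided world. Consider two latent blocs, labeled by $z_i=\pm1$, with

$$x_{ij}(0)=a_{ij}+Lz_iz_j/\sqrt n,\qquad a_{ij}\text{ uniform on }[-1,1].$$

For $L>1/\sqrt3$, the blocs lie above the spectral detectability threshold described in [5]. The unbounded model, left alone, then produces factions correlated with them.

Theorem 2 applies for every fixed $L$, once $R\ge R_0(L)$. With high probability, any one country can lead the bounded dynamics to universal friendship. It befriends every other country and tunes each friendship within a window of relative width $2R^{-2/3}$.

The following heuristic, which is not used in the proof, suggests why tuning matters. If the agent set every level to $R$, the dominant direction would be $e+Ae$ to first order. Country $j$ would then defect roughly when $\sum_ka_{jk}<-R\sqrt n$, which happens for a positive fraction of countries at any fixed $R$. The agent has no further direct pressure to apply to them. The term $QAd$ in (15) supplies indirect pressure: small changes in the agent's ties to their friends and enemies add up to the required correction.

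## 5. Conclusions

One informed agent, acting once and within a sufficiently large fixed bound, can impose any prescribed balanced state on a large random complete network with high probability. The influence found in [8] therefore does not depend on diverging levels, on self-confidence, or on an exact solution. It does depend on the initial state, since a network that is already sufficiently united cannot be divided.

Several questions remain. Our proof gives a very large $R_0$, and it says nothing about moderate bounds such as the value $R=5$ simulated in [3]. It is natural to ask whether a bounded number of agents suffices for every $R>1$. The perturbation comes from a fixed point theorem and uses the whole initial state, so an efficient algorithm and the amount of information required are both open. Finally, one could ask what happens when two bounded agents pursue different outcomes.
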